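# A Dichotomy for Constrained Input Selection in Fixed and Switched Structured Systems under Hereditary Incidence Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of a minimum cost subset of prescribed inputs, with or without a cardinality bound, that makes a system structurally controllable. Known tractability conditions restrict the incidence matrix $w$ between the source strongly connected components (source-SCCs) and the inputs. We classify all such conditions that are hereditary, that is, closed under permutations and submatrices. Let $\nu(w)$ be the largest $s$ for which $w$ contains, up to permutations, the block-diagonal matrix with $s$ blocks $\left[\begin{smallmatrix}1&1&0\\0&1&1\end{smallmatrix}\right]$. With $m$ inputs, $r$ source-SCCs and $q=\nu(w)+2$, both problems reduce to $(m+r)^{O(q\log^3q)}$ network-flow linear programs (LPs). Under the Exponential Time Hypothesis (ETH), the exponent cannot be $o(q)$. On a hereditary class with bounded $\nu$, the problems are polynomially solvable and have exact LP descriptions of polynomial size. On every other hereditary class they are NP-hard and have no such descriptions. The same holds for switched systems. The restricted total unimodularity condition of Zhang, Xia, Liu and Sun, in the row-signing form that their proof uses, is the case $\nu=0$. Under its determinantal form we show that the problems are NP-hard.

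**Keywords:** Structural controllability, input selection, switched system, linear programming, complexity dichotomy

## 1. Introduction

Structural controllability [2, 3] makes it possible to place the actuators of a large network knowing only its zero pattern. If the input matrix can be designed freely, a maximum matching gives the fewest inputs [4]. If each available input acts on one state, matching methods also give a cheapest selection [5, 6].

For a general prescribed input matrix there are two kinds of problems. In the first, individual input links are bought; see [9]. In the second, which is our subject, an input is bought with all its links. This problem contains set cover and is NP-hard [7]. An approximation algorithm appears in [8].

The closest work is by Zhang, Xia, Liu and Sun [1]. They solve the problem and its cardinality-constrained version by LP-relaxation under the source-SCC separated input (SSSI) constraint, which lets each input act on at most one source-SCC. Their main theorem extends this to incidence matrices $w$ that are *restrictedly totally unimodular* (restrictedly TU). These conditions involve only $w$, and they survive the deletion of rows and columns. We determine exactly which conditions of this kind give polynomial solvability.

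**Main contributions:** We measure $w$ by its *crossing index* $\nu(w)$ and prove the following.

1. Both problems are polynomially solvable for every fixed value of $\nu(w)$, with exponent $O(q\log^3q)$ for $q=\nu(w)+2$ (Theorems 1 and 2). No other assumption on the system is needed. The condition used in the proof of [1, Theorem 3] is equivalent to $\nu(w)=0$.
2. Unless P = NP, no other hereditary condition on $w$ gives polynomial solvability. Unconditionally, no other gives exact LP descriptions of polynomial size (Theorem 3).
3. Under ETH, the exponent is optimal up to a factor $O(\log^3q)$ (Theorem 4).
4. These results extend to switched systems (Theorem 5).

We also find that the two descriptions of restricted TU in [1] are not equivalent, and that [1, Theorem 3] fails for the determinantal one (Remark 1 and Example 1).

Our method covers all solutions by a short list of SSSI-type instances. Similar lists are known for independent sets in graphs that exclude a disjoint union of three-vertex paths as an induced subgraph [10, 11]. Yolov [12] bounds the number of minimal transversals of a bounded-rank clutter without a large matching minor. Those results concern rows of bounded size and a different containment order, and are incomparable with ours. Combining minimax with VC-dimension is an idea used in [13, 14]. Our leave-one-out argument follows the sampling lemma of [15].

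Sections 2 and 3 give the problems and preliminaries, and Section 4 the basic LP. Section 5 proves polynomial solvability, and Section 6 the lower bounds. Switched systems are treated in Section 7, followed by examples and conclusions.

Logarithms have base 2, and all constants in $O(\cdot)$ are absolute. Weights are nonnegative, and $\|\alpha\|$ is the total weight of $\alpha$. The *trace* of a set $C$ on $F$ is $C\cap F$. A family is *laminar* if any two members are disjoint or nested.

## 2. Problem formulations

Let $A\in\{0,*\}^{n\times n}$ and $B\in\{0,*\}^{n\times m}$ be the zero patterns of $\dot x=\tilde Ax+\tilde Bu$. The pair $(A,B)$ is *structurally controllable* if some realization is controllable. Each input $j\in\mathcal U=\{1,\dots,m\}$ has a rational cost $c_j\ge0$. Call $J\subseteq\mathcal U$ *feasible* if $(A,B(J))$ is structurally controllable, where $B(J)$ consists of the columns in $J$. We assume that $\mathcal U$ is feasible. As in [1], the problems are

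$$\mathcal P_1:\quad \min\Big\{\sum_{j\in J}c_j:\ J\text{ feasible}\Big\},$$

$$\mathcal P_2:\quad \min\Big\{\sum_{j\in J}c_j:\ J\text{ feasible},\ |J|\le k\Big\}.$$

Here $k$ is a given integer, and $k=m$ recovers $\mathcal P_1$.

The *selection polytope* $\Pi_k$ is the convex hull of the incidence vectors of the feasible sets of size at most $k$. An *LP description* of a polytope is a linear system, possibly with extra variables, whose solution set projects onto it. Its *size* is its number of inequalities.

## 3. Preliminaries

The state digraph has an edge $x_j\to x_i$ when $A_{ij}=*$. An SCC is a *source-SCC* if no state edge enters it from outside. Suppose there are $r$ of them. Define $w\in\{0,1\}^{r\times m}$ by $w_{ij}=1$ exactly when input $j$ acts on a state of the $i$th source-SCC. We regard each row of $w$ as a subset of $\mathcal U$. A *cover* is a set of columns that intersects every row.

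The bipartite graph $\mathcal B(A,B)$ has sides $X_L$ and $X_R\cup\mathcal U$, where $X_L$ and $X_R$ are copies of the state set. Its edges are the free entries of $[A,B]$, whose rows are indexed by $X_L$.

**Lemma 1** ([2, 3]). *A set $J$ is feasible if and only if*

*(i) $J$ is a cover, and*

*(ii) $\mathcal B(A,B)$ has a matching of all of $X_L$ into $X_R\cup J$.*

We use the minimax theorem and the following three facts. Recall that the VC-dimension of a set system is the largest size of a set all of whose subsets occur as traces.

- **(F1)** [16] In a finite graph with independence number at most $q$, two vertices drawn independently from the same distribution are equal or adjacent with probability at least $1/q$.
- **(F2)** [17] Consider a finite set system of VC-dimension at most $d$, where $d\ge1$, a probability measure $\pi$ on its points, and $0<\varepsilon\le1/2$. Some probability measure on at most $(d/\varepsilon)^{O(1)}$ points of the support of $\pi$ agrees with $\pi$ to within $\varepsilon$ on every member of the system.
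- **(F3)** [18] If $N$ polytopes have LP descriptions of size at most $s$, the convex hull of their union has one of size $O(N(s+1))$.

## 4. LP formulations for separated families

**Definition 1.** A *separated family* is a family $\mathcal S$ of pairwise disjoint nonempty subsets of $\mathcal U$. A set *meets* $\mathcal S$ if it intersects every member. The family is *valid* for $w$ if every row of $w$ contains a member.

A set that meets a valid family is a cover. We take the relaxation of [1] and replace its covering constraints by those of $\mathcal S$. With a variable $y_{uv}$ for each edge of $\mathcal B(A,B)$, let $Q(\mathcal S)$ be defined by

$$
\begin{aligned}
&\sum_u y_{uv}=1\ \ (v\in X_L), &&\sum_v y_{uv}\le1\ \ (u\in X_R),\\
&\sum_v y_{jv}\le t_j\ \ (j\in\mathcal U), &&\sum_{j\in S}t_j\ge1\ \ (S\in\mathcal S),\\
&\sum_j t_j\le k, &&0\le t\le1,\quad y\ge0 .
\end{aligned}
$$

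The next proposition is essentially [1, Theorems 1 and 2]. We include a flow proof.

**Proposition 1.** *For a separated family $\mathcal S$, all vertices of $Q(\mathcal S)$ are integral. The $t$-parts of its integral points are exactly the incidence vectors of the sets of size at most $k$ that meet $\mathcal S$ and satisfy Lemma 1(ii).*

**Proof.** The second assertion follows directly from the constraints. For the first, add to $\mathcal B(A,B)$ two nodes $o,o'$ and a node for each $S\in\mathcal S$. Use the following arcs and flow bounds:

- $o\to o'$ with bounds $[0,k]$, and $o'\to S$ with bounds $[1,m]$;
- one arc into each input $j$, with bounds $[0,1]$ and flow $t_j$, leaving the member that contains $j$, or leaving $o'$ if there is none;
- the edges of $\mathcal B(A,B)$, directed into $X_L$, with bounds $[0,1]$ and flows $y$;
- $o\to u$ for $u\in X_R$ and $j\to o$ for $j\in\mathcal U$, with bounds $[0,1]$;
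- $v\to o$ for $v\in X_L$, with bounds $[1,1]$.

Then $Q(\mathcal S)$ is a coordinate projection of the circulation polytope. That polytope is integral because the bounds are integers [19]. □

## 5. Polynomially solvable $\mathcal P_1$ and $\mathcal P_2$

### 5.1. A polynomially solvable condition

Let $\Lambda_s$ be the block-diagonal matrix with $s$ blocks equal to
$$\Lambda_1=\begin{bmatrix}1&1&0\\0&1&1\end{bmatrix}.$$

**Definition 2.** The *crossing index* $\nu(w)$ is the largest $s\ge0$ such that $\Lambda_s$ is a submatrix of $w$, up to row and column permutations.

Thus $\nu(w)=0$ exactly when the rows are laminar. The following are our main results. Their proofs occupy Section 5.2.

**Theorem 1.** *Let $w\in\{0,1\}^{r\times m}$ and $q=\nu(w)+2$. In deterministic time $(m+r)^{O(q\log^3q)}$, one can compute a list of valid separated families such that every cover meets at least one of them.*

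**Theorem 2.** *With $q=\nu(w)+2$, problems $\mathcal P_1$ and $\mathcal P_2$ can be solved exactly in time $(m+r)^{O(q\log^3q)}$ times a fixed polynomial in the input length. Moreover, $\Pi_k$ has an LP description of size $(n+m)^{O(q\log^3q)}$.*

**Remark 1.** In [1, Definition 5], restricted TU is described in two ways:

- **(D1)** appending an all-ones row to $w$ gives a totally unimodular matrix;
- **(D2)** every set of rows can be given signs $\pm1$ so that the signed sum is a $0/1$ vector.

The proof of [1, Theorem 3] uses (D2), which is equivalent to $\nu(w)=0$. Indeed, (D2) applied to two rows says that they are disjoint or nested. Conversely, arrange any laminar set of rows in a forest by inclusion, and alternate signs downward from positive roots. The rows containing a given column form a path from a root, so their signs sum to 0 or 1.

Condition (D1) is not equivalent to (D2). Every $\Lambda_s$ satisfies (D1), since the ones in each row of the augmented matrix are consecutive [19]. Theorem 3 will therefore show that $\mathcal P_1$ is NP-hard under (D1).

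### 5.2. Analysis

Fix $w$ and $q=\nu(w)+2$. A *crossing* $g$ consists of two rows $C,D$ and three columns
$$j_1\in C\setminus D,\qquad j_2\in C\cap D,\qquad j_3\in D\setminus C.$$
We call $j_2$ its *middle* column, and write $N(g)=C\cup D$ and $K(g)=\{j_1,j_2,j_3\}$. Two crossings are *detached* if
$$K(g)\cap N(g')=K(g')\cap N(g)=\emptyset .$$
Any $s$ pairwise detached crossings form a copy of $\Lambda_s$, so $s\le q$.

Given a cover $J$, we will remove every crossing by committing to a small set $Z\subseteq J$ and discarding a set $Y$ disjoint from $J$. The set $Y$ may be large, but it will be described by few rows. We begin with small sets of rows or columns.

**Lemma 2.** *Let $M\ge2$.*

*(a) Every set $F$ of at most $M$ columns has a subset $Z$ of size $O(q\log M)$ that intersects $N(g)$ for every crossing $g$ with $K(g)\subseteq F$.*

*(b) Every set $R$ of at most $M$ rows has a subset $R_0$ of size $O(q\log M)$ whose union intersects $K(g)$ for every crossing $g$ with both rows in $R$.*

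**Proof.** (a) Call a triple in $F$ *alive for $Z$* if it equals $K(g)$ for some crossing with $N(g)\cap Z=\emptyset$. Start with $Z=\emptyset$. While alive triples exist, draw $K_0,\dots,K_{2q}$ independently and uniformly from them. Say that index $i$ *survives* if $K_i$ is alive for $Z\cup\bigcup_{i'\ne i}K_{i'}$.

Crossings witnessing different surviving indices are detached, so at most $q$ indices survive. By symmetry, index 0 survives with probability at most $q/(2q+1)<1/2$. Hence some choice of $K_1,\dots,K_{2q}$, added to $Z$, leaves fewer than half of the alive triples. There are at most $M^3$ triples. So $O(\log M)$ rounds suffice, each adding at most $6q$ columns.

(b) Call a pair of rows in $R$ alive for $R_0$ if it is the row pair of a crossing with $K(g)\cap\bigcup R_0=\emptyset$. Draw $2q+1$ alive pairs. An index survives if its pair stays alive after the other pairs are added to $R_0$. Witnesses of different surviving indices are again detached. Thus at most $4q$ rows halve the number of alive pairs, which is initially at most $M^2$. □

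For column weights $\alpha$ and row weights $\beta$, put
$$\alpha(C)=\sum_{j\in C}\alpha_j,\qquad \beta[j]=\sum_{C\ni j}\beta_C .$$

**Lemma 3.** *Let $T\ge1$.*

*(a) If $\|\alpha\|\le T$, some set of at most $2\|\alpha\|+O(q\log(qT))$ columns in the support of $\alpha$ intersects every row with $\alpha(C)\ge1$.*

*(b) If $\|\beta\|\le T$, the union of some $2\|\beta\|+O(q\log(qT))$ or fewer rows in the support of $\beta$ contains every column with $\beta[j]\ge1$.*

**Proof.** The rows, as sets of columns, have VC-dimension less than $3(q+1)$. The columns, as sets of rows, have VC-dimension less than $2(q+1)$. Otherwise $w$ would contain $\Lambda_{q+1}$. We may assume that the weights are not all zero.

(a) Apply (F2) to $\alpha/\|\alpha\|$ with $\varepsilon=1/(2T)$, and rescale. This gives weights $\alpha'$ of total $\|\alpha\|$ on a set $F$ of $(qT)^{O(1)}$ columns in the support of $\alpha$. They satisfy $\alpha'(C)\ge1/2$ whenever $\alpha(C)\ge1$.

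Take $Z$ from Lemma 2(a). The rows with $\alpha(C)\ge1$ that avoid $Z$ have laminar traces on $F$. The distinct minimal traces among them are disjoint and have $\alpha'$-weight at least $1/2$, so there are at most $2\|\alpha\|$ of them. Add one column from each to $Z$.

(b) In the same way, obtain weights $\beta'$ of total $\|\beta\|$ on a set $R$ of $(qT)^{O(1)}$ rows in the support of $\beta$, with $\beta'[j]\ge1/2$ whenever $\beta[j]\ge1$. Take $R_0$ from Lemma 2(b), and let
$$W=\{j:\beta[j]\ge1\}\setminus\bigcup R_0.$$
The traces of $R$ on $W$ are laminar, and the maximal nonempty ones partition $W$. Choose one column in each part. No row of $R$ contains two chosen columns, so there are at most $2\|\beta\|$ parts. For each part, add to $R_0$ a row of $R$ with that trace. □

The next lemma supplies the weights.

**Lemma 4.** *Let $\Gamma$ be a set of crossings, $J\subseteq\mathcal U$ and $0<\delta<1$. There are weights $\alpha$ on $J$ and $\beta$ on the rows occurring in $\Gamma$ such that*
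$$\|\alpha\|\le100q/\delta,\qquad \|\beta\|\le20q,\qquad \beta[j]\le\delta\quad(j\in J),\tag{1}$$
*and every $g\in\Gamma$ has a row $C$ with $\alpha(C)\ge1$ or a column $j\in K(g)$ with $\beta[j]\ge1$.*

**Proof.** Assume $\Gamma\neq\emptyset$. The pairs $(\alpha,\beta)$ satisfying (1) form a compact convex set. For a crossing $g$ with rows $C,D$, define
$$\Phi(\alpha,\beta;g)=\alpha(C)+\alpha(D)+\sum_{j\in K(g)}\beta[j].$$
This sum has five terms, so it suffices to achieve $\Phi\ge5$ for all $g\in\Gamma$. By the minimax theorem, it suffices to achieve $\mathbb E_{g\sim\mu}\Phi\ge5$ for each distribution $\mu$ on $\Gamma$ separately. Put $\pi_j=\Pr_{g\sim\mu}[j\in N(g)]$.

If $\pi_j>\delta/(20q)$ for some $j\in J$, set $\alpha_j=100q/\delta$ and all other weights to zero. Then $\mathbb E\Phi\ge\alpha_j\pi_j>5$.

Otherwise set $\alpha=0$, and let each $g\in\Gamma$ contribute weight $10q\mu(g)$ to each of its two rows. Then $\|\beta\|=20q$ and $10q\pi_j\le\beta[j]\le20q\pi_j$ for all $j$, so (1) holds. Apply (F1) to the graph on $\Gamma$ that joins crossings which are not detached. For independent $g,g'\sim\mu$, symmetry gives
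$$\Pr[K(g)\cap N(g')\ne\emptyset]\ge\frac1{2q}.$$
Therefore $\mathbb E\Phi\ge10q\,\mathbb E|K(g)\cap N(g')|\ge5$. □

The union of the rows supplied by Lemma 3(b) cannot simply be discarded, because it may intersect $J$. We instead intersect unions of rows whose traces on $J$ are disjoint. Let $\lambda$ be the least positive integer with $2^{\lambda-1}\ge80q\lambda$, so that $\lambda=O(\log q)$. Put $\delta_0=1/(4\lambda)$.

**Lemma 5.** *Suppose that $\|\beta\|\le20q$ and $\beta[j]\le\delta_0$ for all $j\in J$. Suppose also that the rows in the support of $\beta$ have nonempty, laminar traces on $J$. Then there are sets of rows $F_{\ell,i,b}$, for $0\le\ell<\lambda$, $1\le i\le\lambda$ and $b\in\{0,1\}$, of total size $O(q\log^3q)$, such that*
$$Y=\bigcup_{\ell,i}\Big[\Big(\bigcup F_{\ell,i,0}\Big)\cap\Big(\bigcup F_{\ell,i,1}\Big)\Big]\tag{2}$$
*is disjoint from $J$ and contains every column with $\beta[j]\ge1$.*

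**Proof.** We consider only rows in the support of $\beta$, and all traces are on $J$.

*Levels.* Put
$$h(C)=\sum_{D:\ D\cap J\subseteq C\cap J}\beta_D .$$
The *level* of $C$ is the least $\ell\ge0$ with $h(C)\le2^\ell\delta_0$. It is less than $\lambda$, because $20q\le2^{\lambda-1}\delta_0$. Within a level, group the rows according to the maximal trace of that level containing their own trace. Rows in different groups of one level have disjoint traces.

We claim that every group has weight at most $\delta_0$. Let $C$ be a row with the maximal trace of the group. At level 0, the weight is at most $h(C)\le\delta_0$. At a level $\ell\ge1$, two rows $D,D'$ of the group with disjoint traces would give
$$h(C)\ge h(D)+h(D')>2^\ell\delta_0,$$
which is impossible. The traces in the group thus form a chain and share some $j\in J$. So the weight is at most $\beta[j]\le\delta_0$.

*Bins.* In each level, put the groups into bins one at a time, closing a bin once its weight reaches $\delta_0$. Every bin has weight at most $2\delta_0$. A level has at most $20q/\delta_0+1\le2^\lambda$ bins, so we can give them distinct labels in $\{0,1\}^\lambda$. Let $R_{\ell,i,b}$ be the set of level-$\ell$ rows whose bin label has $i$th bit $b$.

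Suppose $\beta[j]\ge1$. In some level $\ell$, the rows containing $j$ have weight at least $1/\lambda$. We claim that, for some $i$, these rows have weight at least $1/(2\lambda^2)$ in each of $R_{\ell,i,0}$ and $R_{\ell,i,1}$. If not, choose for every $i$ a side on which their weight is smaller than this. The level-$\ell$ rows outside all chosen sides have the same label, so they lie in one bin. The level-$\ell$ rows containing $j$ then have weight less than
$$\lambda\cdot\frac1{2\lambda^2}+2\delta_0=\frac1\lambda,$$
a contradiction.

*Rounding.* Apply Lemma 3(b), with $T=40q\lambda^2$, to the restriction of $2\lambda^2\beta$ to each $R_{\ell,i,b}$. Call the resulting set $F_{\ell,i,b}\subseteq R_{\ell,i,b}$. By the last claim, $Y$ contains every $j$ with $\beta[j]\ge1$. A row of $R_{\ell,i,0}$ and a row of $R_{\ell,i,1}$ have disjoint traces, so $Y\cap J=\emptyset$. Each row belongs to $\lambda$ of the $2\lambda^2$ sets $R_{\ell,i,b}$. Hence
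$$\sum_{\ell,i,b}|F_{\ell,i,b}|\le4\lambda^3\|\beta\|+O(\lambda^2q\log q)=O(q\log^3q).\qquad\square$$

**Proof of Theorem 1.** Fix a cover $J$.

*Step 1.* Apply Lemma 4 with $\delta=1/2$ to the crossings with $K(g)\subseteq J$. By (1), the column alternative cannot occur for them. Lemma 3(a) gives $Z_1\subseteq J$, of size $O(q\log q)$, that intersects $N(g)$ for each such crossing. Thus the rows avoiding $Z_1$ have laminar traces on $J$. These traces are nonempty because $J$ is a cover.

*Step 2.* Apply Lemma 4 with $\delta=\delta_0$ to all crossings with $N(g)\cap Z_1=\emptyset$, obtaining new weights $\alpha,\beta$. Since $\|\alpha\|\le400q\lambda$, Lemma 3(a) gives $Z_2\subseteq J$, of size $O(q\log q)$, that intersects every row with $\alpha(C)\ge1$. By Step 1, Lemma 5 applies to $\beta$ and gives a set $Y$.

Put $Z=Z_1\cup Z_2$. Then $Z\subseteq J$ and $Y\cap J=\emptyset$, and every crossing satisfies
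$$N(g)\cap Z\ne\emptyset\quad\text{or}\quad K(g)\cap Y\ne\emptyset.\tag{3}$$

*Step 3.* Let $\mathcal S(Z,Y)$ consist of the singletons $\{z\}$ for $z\in Z$, together with the minimal members of
$$\{C\setminus Y:\ C\text{ a row with }C\cap Z=\emptyset\}.\tag{4}$$
By (3), the family (4) is laminar. Its members avoid $Z$ and intersect $J$. Hence $\mathcal S(Z,Y)$ is separated, and $J$ meets it.

*Step 4.* The algorithm does not know $J$. It first finds $\nu(w)$ by searching for $\Lambda_1,\Lambda_2,\dots$, in time $(m+r)^{O(q)}$. It then enumerates all sets $Z$ and all collections $(F_{\ell,i,b})$ within the size bounds above. For each choice it forms $Y$ by (2), and keeps $\mathcal S(Z,Y)$ if that family is separated.

A collection is a list of $O(q\log^3q)$ rows, each with one of $2\lambda^2$ labels. Since $q\le m+2$, there are $(m+r)^{O(q\log^3q)}$ choices. Every kept family is valid, because each row either intersects $Z$ or contains a minimal member of (4). By Steps 1–3, every cover meets a kept family. □

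**Proof of Theorem 2.** By Theorem 1, a set is a cover exactly when it meets some listed family. By Lemma 1 and Proposition 1, $\Pi_k$ is therefore the convex hull of the union of the $t$-projections of the listed polytopes $Q(\mathcal S)$. Fact (F3) and $r\le n$ give the size bound.

To solve $\mathcal P_2$, compute an integral minimum cost circulation for each listed family and keep the cheapest. If none exists, $\mathcal P_2$ is infeasible. Taking $k=m$ solves $\mathcal P_1$. □

## 6. Dichotomy and lower bounds: general case

A class of $0/1$ matrices is *hereditary* if it is closed under permuting and deleting rows and columns.

**Theorem 3.** *Let $\mathcal W$ be a hereditary class, and consider all systems whose incidence matrix lies in $\mathcal W$.*

*(a) If $\Lambda_s\notin\mathcal W$ for some $s\geq 1$, then $\mathcal P_1$ and $\mathcal P_2$ are polynomially solvable, and $\Pi_k$ has an LP description of polynomial size.*

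*(b) Otherwise both problems are NP-hard, even with unit costs. Moreover, there are such systems with $m$ arbitrarily large and $n=O(m)$ for which every LP description of $\Pi_m$ has size $2^{\Omega(m^{1/4})}$.*

**Theorem 4.** *Assume ETH, that is, 3-SAT cannot be solved in time subexponential in the number of variables. Then, for any computable $f$, no algorithm solves the unit-cost instances of $\mathcal P_1$ with $\nu(w)\le s$ in time $f(s)(n+m)^{o(s)}$.*

Both proofs use the following construction.

**Lemma 6.** *Let $w\in\{0,1\}^{r\times m}$ have no zero row, and let $\mathcal T$ be a separated family. In polynomial time one can build a system with $r+|\mathcal T|+2$ states and incidence matrix $w$ whose feasible sets are exactly the covers meeting $\mathcal T$.*

**Proof.** For the $i$th row, create a state $x_i$ with a self-loop, actuated by the inputs in that row. Add states $z,z'$ and edges $x_1\to z$, $z\to z'$ and $z'\to z$. For each $T\in\mathcal T$, add a state $x_T$, actuated by the inputs in $T$, and an edge $z\to x_T$. The source-SCCs are exactly $\{x_1\},\dots,\{x_r\}$.

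A matching as in Lemma 1(ii) must use $z\to z'$. It must therefore match each $x_T$ to an input in $T$. Conversely, the self-loops, the two-cycle and one selected input from each $T$ give such a matching. □

**Proof of Theorem 3.** In case (a), every $w\in\mathcal W$ has $\nu(w)<s$, so Theorem 2 applies.

For (b) we use two facts about graphs of maximum degree at most three. Minimum vertex cover is NP-hard on them [20]. Also, there are such graphs with $O(N)$ vertices whose stable set polytopes need LP descriptions of size $2^{\Omega(N^{1/4})}$ [21]. The map $x\mapsto1-x$ gives the same bound for their vertex cover polytopes.

Let $H$ have maximum degree at most three. For each vertex $v$, take a block $\Lambda_1$ with rows $\{a_v,b_v\}$ and $\{b_v,d_v\}$. Assign the edges at $v$ to distinct columns of this block, called their *ports*. Build $\mathcal T$ as follows.

- If the two ports $j,j'$ of an edge $e$ are both middle columns, or neither is, include $\{j,j'\}$.
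- Otherwise add a new block with columns $a_e,b_e,d_e$, and include $\{j,a_e\}$ and $\{d_e,j'\}$.
- Include as a singleton each $a_v$ or $d_v$ that is not a port.

The family $\mathcal T$ is separated, and the matrix is $\Lambda_s\in\mathcal W$ with $s=O(|V(H)|)$. Apply Lemma 6. A feasible set consists of the forced singletons together with a vertex cover of a graph $H'$. Here $H'$ arises from $H$ by replacing each edge $uv$ with a path from $b_u$ to $b_v$ of length 1, 3 or 5.

We finish with the standard subdivision argument [22]. Split the internal vertices of each path into consecutive pairs, and let $\rho$ be the total number of pairs. A vertex cover uses at least one vertex from each pair. A path can be covered with exactly one vertex per pair if and only if at least one of its ends is chosen. If neither end is chosen, an extra internal vertex is needed, and it can be traded for an end.

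The vertex cover number of $H'$ is thus that of $H$ plus $\rho$, which proves NP-hardness. Furthermore, the face of $\Pi_m$ on which every pair has sum one projects onto the vertex cover polytope of $H$. Passing to a face or a projection does not increase the minimum size of an LP description, so the size bound follows. □

**Proof of Theorem 4.** Under ETH, a $\kappa$-clique in an $N$-vertex graph $G$ cannot be detected in time $f(\kappa)N^{o(\kappa)}$ for any computable $f$ [23]. Assume $N\ge\kappa\ge2$. The columns are the elements of the sets $V_i=\{i\}\times V(G)$ for $1\le i\le\kappa$. The rows are the sets $V_i$, together with
$$(V_i\setminus\{(i,u)\})\cup(V_{i'}\setminus\{(i',v)\})$$
for all $i<i'$ and all $u,v$ that are equal or nonadjacent.

A cover of size at most $\kappa$ takes exactly one element from each $V_i$. Such a choice intersects the other rows exactly when the chosen vertices form a $\kappa$-clique.

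A row that intersects $V_i$ misses at most one element of $V_i$. Hence three pairwise detached crossings cannot have their middle columns in the same $V_i$, and $\nu(w)\le2\kappa$. Lemma 6 with $\mathcal T=\emptyset$ gives a system with $n+m=O(\kappa^2N^2)$ whose feasible sets are these covers. An algorithm as in the statement would contradict the clique bound. □

## 7. Switched system case

Consider $\dot x=\tilde A_{\sigma(t)}x+\tilde B_{\sigma(t)}u$, where $\sigma$ switches among $p$ modes with patterns $(A_i,B_i)$. Each nonzero column of each $B_i$ is a separate input with its own cost, and $m$ is their total number. Following [1], $\mathcal P_4$ asks for a cheapest selection that makes the switched system structurally controllable. Problem $\mathcal P_5$ adds a bound $k$ on the total number of selected inputs.

**Lemma 7** ([24]; see also [25]). *The switched system is structurally controllable if and only if every state is reachable from an input in the union of the mode digraphs, and $[A_1,\dots,A_p,B_1,\dots,B_p]$ has generic rank $n$.*

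Let $\hat w$ be the incidence matrix between the source-SCCs of the union state digraph and the $m$ inputs.

**Theorem 5.** *Theorems 2–4 hold for $\mathcal P_4$ and $\mathcal P_5$, with $w$ replaced by $\hat w$ and $n$ replaced by $pn$.*

**Proof.** The reachability condition says that the selection is a cover of $\hat w$. The rank condition is Lemma 1(ii) with $X_R$ replaced by $p$ copies of the state set. Proposition 1 holds for any bipartite graph, and Theorem 1 involves only $\hat w$. The proof of Theorem 2, and with it Theorem 3(a), therefore carries over. The lower bounds already hold for $p=1$. □

## 8. Illustrative examples

**Example 1.** Apply Lemma 6 to $w=\Lambda_1$ and $\mathcal T=\{\{1,3\}\}$, with unit costs. The system has five states and satisfies (D1). A feasible set must intersect $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$, so the optimum is 2.

The relaxation of [1], whose covering constraints are $wt\ge1$, admits $t=(\frac12,\frac12,\frac12)$. To see this, put $y=1$ on the self-loops and the two-cycle, and $y=\frac12$ on the two input edges into $x_{\{1,3\}}$. This point has cost $3/2$, so the relaxation has no integral optimal solution. Our method uses the two valid families $\{\{2\}\}$ and $\{\{1\},\{3\}\}$, each of which has LP value 2.

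**Example 2.** Give $r\ge2$ source-SCCs disjoint nonempty sets $S_1,\dots,S_r$ of local inputs. Add shared inputs $e_1,\dots,e_r$, and let row $i$ be $S_i\cup\{e_1,\dots,e_i\}$. Every two rows cross, so the matrix is far from laminar. Nevertheless $\nu(w)=1$. Middle columns are shared inputs, so two detached crossings would require two incomparable initial segments. A list as in Theorem 1 consists of $\{S_1,\dots,S_r\}$ and the families
$$\{S_1,\dots,S_{i-1},\{e_1,\dots,e_i\}\},\qquad1\le i\le r .$$

If instead row $i$ is $S_i\cup\{e_j:j\ne i\}$ and $r\ge3$, then $w$ has a submatrix of determinant 2 and is not TU. Again $\nu(w)=1$, because each middle column is missed by only one row.

## 9. Conclusions

Unless P = NP, a hereditary condition on the source-SCC-input incidence matrix makes constrained input selection polynomially solvable exactly when it bounds the crossing index. Unconditionally, the same criterion decides whether exact LP descriptions of polynomial size exist. Both statements hold for fixed and switched systems.

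The classification does not address non-hereditary conditions, or conditions that also restrict the matching part of the system. We have not optimized the constants, and the enumeration is not proposed as a practical solver. Whether the factor $\log^3q$ in the exponent can be removed is left open.
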